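\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\Var}{Var}

\title{\textbf{Optimally Sparse Random Projections for Nonnegative and Convex-Constrained Least Squares}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boutsidis and Drineas showed that a randomized Hadamard transform reduces an $n\times d$ Nonnegative Least Squares (NNLS) problem to a small dense one, at a relative error $\epsilon$. We prove that a random matrix with two nonzero entries per column and $O(d/\epsilon)$ rows gives the same guarantee. The reduction takes linear time and at most doubles the number of nonzero entries. The number of rows is optimal up to a constant, and one nonzero per column would require $\Omega(d^2)$ rows. Earlier results with $O(d)$ rows need about $\sqrt{\log d}$ nonzeros per column, because they bound the smallest singular value of the projection on the range of the input. With two nonzeros that singular value can tend to zero. Our analysis uses the stability of convex minimization instead. It covers every convex constraint and every convex penalty, and under ridge regularization it replaces $d$ by the effective dimension. We also show that the result fails without convexity, and that a projection can be accurate for all unconstrained problems while losing a factor $d^{\Omega(1)}$ on NNLS.
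\end{abstract}

\section{Introduction}

Nonnegative least squares asks for the point of a finitely generated cone that is closest to a given vector.

\begin{definition}\textbf{\textsc{[Nonnegative Least Squares (NNLS)]}}\\
The input is $A\in\R^{n\times d}$ and $b\in\R^n$. The output is a vector
\[
x_{opt}\in\arg\min_{x\in\R^d,\ x\ge0}\norm{Ax-b}^2 .
\]
\end{definition}

When $n\gg d$, one can multiply $A$ and $b$ by a random $r\times n$ matrix $S$ and solve the smaller problem. Boutsidis and Drineas \cite[Theorem 1]{BD09} took $S$ to be a subsampled randomized Hadamard transform. They obtained a $(1+\epsilon)$-approximation with probability $1/2$ once $r/\log r$ is of order $d\log(n)/\epsilon^2$, after $O(nd\log r)$ preprocessing time. They also observed a drawback: inputs such as term-document matrices are sparse, while the transformed problem is dense.

A sparse $S$ avoids this drawback, so we ask how sparse and how short $S$ can be at once. The known analyses of constrained problems require that $S$ shrink no feasible direction by more than a constant factor. For NNLS, every direction in the range of $A$ may be feasible. With $O(d)$ rows this requirement can be met with $O(\sqrt{\log d})$ nonzeros per column, and for the standard sparse constructions this is nearly necessary \cite{HRT26,BBG26}. We show that the requirement can be dropped. Below, $\nnz(A)$ is the number of nonzero entries of $A$, and $T_{NNLS}(r,d)$ is the cost of solving an $r\times d$ instance exactly.

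\begin{theorem}\label{thm:main}
There is an absolute constant $c_0$ such that the following holds. Let $\epsilon,\delta\in(0,1]$, $A\in\R^{n\times d}$ and $b\in\R^n$. If the parameter $r$ of the \textsc{SparseNNLS} algorithm of Section~\ref{sec:algo} satisfies
\[
r\ge \frac{c_0\,d}{\epsilon\,\delta},
\]
then, with probability at least $1-\delta$, its output $\tilde x_{opt}\ge0$ satisfies
\begin{equation}\label{eq:goal}
\norm{A\tilde x_{opt}-b}^2\le(1+\epsilon)\min_{x\ge0}\norm{Ax-b}^2 .
\end{equation}
The algorithm uses a projection with two nonzeros per column and runs in time
\[
O(\nnz(A)+n)+T_{NNLS}(r,d).
\]
The matrix passed to the solver has at most $2\nnz(A)$ nonzero entries.
\end{theorem}

At $\delta=1/2$, the value used in \cite{BD09}, this gives $r=O(d/\epsilon)$. Neither this order nor the number two can be reduced (Proposition~\ref{prop:lower}). Theorem~\ref{thm:main} is a special case of the following result, in which $S$ is the same random matrix.

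\begin{theorem}\label{thm:convex}
There is an absolute constant $c_1$ such that the following holds. Let $A\in\R^{n\times d}$, let $\Gamma$ be a matrix such that $H=A^TA+\Gamma^T\Gamma$ is invertible, and put
\[
D=\max\{1,\tr(AH^{-1}A^T)\}\le d .
\]
There is an event $\cG$, determined by $S$, $A$ and $\Gamma$, with $\Prob(\cG)\ge1-c_1D/r$ and with this property. Fix any $b\in\R^n$ and any proper closed convex $\psi:\R^d\to\R\cup\{+\infty\}$, and set
\[
F(x)=\norm{Ax-b}^2+\norm{\Gamma x}^2+\psi(x),\qquad
F_S(x)=\norm{S(Ax-b)}^2+\norm{\Gamma x}^2+\psi(x).
\]
Let $x_{opt}$ minimize $F$. Then on $\cG$ the function $F_S$ has a unique minimizer $\tilde x$, and
\[
\E\big[\one_\cG\,\big(F(\tilde x)-F(x_{opt})\big)\big]\le c_1\frac Dr\,\norm{Ax_{opt}-b}^2 .
\]
\end{theorem}

Theorem~\ref{thm:convex} covers box, simplex and semidefinite constraints, the Lasso, and the elastic net. When $\Gamma\ne0$, the number of rows can be far smaller than $d$. The theorem also handles any number of right hand sides, and it gives an iterative method that reaches \eqref{eq:goal} with $O(\log(2/\epsilon))$ sparse subproblems of $O(d)$ rows each (Section~\ref{sec:time}).

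The constraints are a separate source of difficulty. An unconstrained solution has a closed form, in which a few small singular values may average out. A constraint can instead push the solution along a badly preserved direction. Proposition~\ref{prop:sep} exhibits a random matrix that has relative error $\epsilon$ on every unconstrained problem and relative error $\Omega(\epsilon d^{1/8})$ on an NNLS problem. So an error guarantee for ordinary least squares does not by itself imply Theorem~\ref{thm:main}.

Section~\ref{sec:prior} fixes notation and describes earlier results. Section~\ref{sec:algo} contains the algorithm, the proofs of both theorems, the lower bounds and the running time. Section~\ref{sec:constraints} examines the role of the constraints.

\section{Background and related work}\label{sec:prior}

We write $[n]=\{1,\dots,n\}$. The symbol $\norm{\cdot}$ is the Euclidean or spectral norm, $\norm{\cdot}_F$ is the Frobenius norm, and $\norm{\cdot}_*$ is the trace norm. For $N\succ0$ we put $\norm{x}_N^2=x^TNx$. The letters $C,c$ denote positive absolute constants that may change between occurrences, and $x\lesssim y$ means $x\le Cy$.

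The upper bounds use two classical results. The Lieb--Thirring inequality \cite{LT76} states that for $P,T\succeq0$ and $p\ge1$,
\begin{equation}\label{eq:LT}
\tr\,(P^{1/2}TP^{1/2})^p\le\tr(P^pT^p).
\end{equation}
The bounded differences inequalities \cite[Corollary 3.2 and Theorem 6.2]{BLM13} concern a function $W$ of independent variables that changes by at most $b_i$ when the $i$-th variable changes. They state that for $t>0$,
\begin{equation}\label{eq:BD}
\Var W\le\tfrac14\sum_ib_i^2,\qquad
\Prob(W>\E W+t)\le\exp\Big(-2t^2\big/\sum_ib_i^2\Big).
\end{equation}

\subsection{Sparse random projections for least squares}

CountSketch has one nonzero per column, and it embeds a $d$-dimensional subspace with distortion $\epsilon$ into $O(d^2/\epsilon^2)$ dimensions \cite{CW13,MM13,NN13}. A stack of independent CountSketch blocks \cite{KN14}, now called SparseStack, trades rows for nonzeros. After a long line of work on such sparse matrices, including \cite{NN13,Coh16,CDD24}, Heidary \cite{Hei26} proved that $O(d/\epsilon^2)$ rows and $O(\log(d)/\epsilon)$ nonzeros per column suffice.

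Cama\~no, Epperly, Meyer and Tropp \cite{CEMT25} studied the weaker property that the smallest singular value on the subspace is at least a constant. They conjectured that $O(d)$ rows and constant sparsity achieve it. Huang, Rudelson and Tikhomirov \cite{HRT26} disproved this. Beretta et al.\ \cite{BBG26} then showed that sparsity $O(\sqrt{\log d})$ suffices. They also showed that $\Omega(\sqrt{\log d/\log\log d})$ is necessary, under a mild condition on the overlaps of the supports.

A constant lower bound on the smallest singular value, together with the variance estimate \eqref{eq:var} below, gives relative error $O(d/r)$. This argument goes back to \cite{Sar06,DMMS11}, and it extends directly to convex constraints. In the table we give the earlier sparse constructions the benefit of this extension. The success probability is constant, and $\theta\in(0,1)$ is a parameter.

\begin{center}
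\begin{tabular}{lll}
\hline
Source & Nonzeros per column & Rows for NNLS, up to constants\\
\hline
\cite{BD09} & dense & $d\log(n)\log(d\log(n)/\epsilon)/\epsilon^2$\\
\cite{CW13,MM13,NN13} & $1$ & $d^2+d/\epsilon$\\
\cite{NN13,Coh16} & $O(1/\theta)$ & $d^{1+\theta}\log d+d/\epsilon$\\
\cite{Hei26} & $O(\log d)$ & $d/\epsilon$\\
\cite{BBG26} & $O(\sqrt{\log d})$ & $d$, for fixed $\epsilon$\\
Theorem~\ref{thm:main} & $2$ & $d/\epsilon$\\
\hline
\end{tabular}
\end{center}

\subsection{Random projections for constrained problems}

Clarkson and Woodruff \cite{CW13} applied sparse embeddings to NNLS with many right hand sides. Chenakkod, Derezi\'nski and Dong \cite{CDD24} reduce constrained least squares to $O(d/\epsilon^2)$ rows, in input-sparsity time plus a term polynomial in $d/\epsilon$. Pilanci and Wainwright \cite{PW15} bound the size of dense projections by the Gaussian width of the cone of feasible directions. Their bound can be below $d$ on special instances, and it is of order $d/\epsilon^2$ or more in the worst case. Bourgain, Dirksen and Nelson \cite{BDN15} prove results of that kind for sparse projections. All these analyses control the distortion uniformly over the feasible directions. Bounds in terms of the effective dimension appear in \cite{ACW17}, and the iteration in Section~\ref{sec:time} is the iterative Hessian sketch of \cite{PW16}.

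Our proof draws on two older ideas. The first is to follow a trace of inverse powers through a sequence of low-rank updates, as in \cite{BSS12,SV13,LS15}. The second is to bound the gap between empirical and true loss by leave-one-out stability \cite{BE02}, measured in the norm of the Hessian as in \cite{KL15}. In those works the independent objects are the rows of the data. Here they are the columns of $S$, each of which interacts with the others, and the Hessian has no constant lower bound.

\section{A Sparse Random Projection Algorithm for the NNLS problem}\label{sec:algo}

\subsection{The \textsc{SparseNNLS} Algorithm}

The algorithm adds each row of $[A\ \ b]$, with random signs, to two random rows of the small problem. The matrix $S$ is the construction of \cite{KN14} with two blocks.

\begin{framed}
\noindent\textbf{Inputs:} $A\in\R^{n\times d}$, $b\in\R^n$, an even positive integer $r<n$.

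\noindent\textbf{Output:} a nonnegative vector $\tilde x_{opt}\in\R^d$.
\begin{enumerate}
\item For each $i\in[n]$, draw $j$ uniformly from $\{1,\dots,r/2\}$, draw $j'$ uniformly from $\{r/2+1,\dots,r\}$, and draw two uniform signs. All draws are independent. Set $\sigma_i=(\pm e_j\pm e_{j'})/\sqrt2$.
\item Let $S\in\R^{r\times n}$ have columns $\sigma_1,\dots,\sigma_n$. Compute $SA$ and $Sb$.
\item Return any minimizer $\tilde x_{opt}$ of $\norm{SAx-Sb}^2$ over $x\ge0$.
\end{enumerate}
\end{framed}

The columns $\sigma_i$ are independent symmetric unit vectors with $\E\,\sigma_i\sigma_i^T=I/r$. Hence, for fixed $y,y'\in\R^n$,
\begin{equation}\label{eq:var}
\E\ip{Sy}{Sy'}=\ip y{y'},\qquad
\Var\ip{Sy}{Sy'}=\frac1r\sum_{i<k}(y_iy'_k+y_ky'_i)^2\le\frac2r\norm y^2\norm{y'}^2 .
\end{equation}
We will often use that a column $\sigma$ with positions $j,j'$ satisfies
\begin{equation}\label{eq:two}
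\sigma\sigma^T\preceq e_je_j^T+e_{j'}e_{j'}^T .
\end{equation}

\subsection{The proofs of Theorems \ref{thm:main} and \ref{thm:convex}}

We work in the setting of Theorem~\ref{thm:convex}. We may assume that $r/D$ exceeds any given absolute constant, since otherwise $\cG=\emptyset$ works for large $c_1$. Put
\[
U=AH^{-1/2},\qquad Q=I-U^TU\succeq0,\qquad M=U^TS^TSU+Q .
\]
The rows $u_i^T$ of $U$ satisfy $\norm{u_i}\le1$ and $\sum_i\norm{u_i}^2\le D$. Let $z=Ax_{opt}-b$. We take $H^{1/2}(x-x_{opt})$ as the new variable and absorb affine terms into $\psi$. Then
\[
F(x)=\norm{y(x)}^2+x^TQx+\psi(x),\qquad F_S(x)=\norm{Sy(x)}^2+x^TQx+\psi(x),\qquad y(x)=z+Ux,
\]
and $F$ is minimized at $0$. The optimality condition at $0$ gives
\begin{equation}\label{eq:opt}
\psi(x)-\psi(0)\ge-2\ip z{Ux}\ge-2\norm z\norm x,\qquad F(x)-F(0)\ge\norm x^2 .
\end{equation}

Lemma~\ref{lem:pot} shows that small eigenvalues of $M$ are rare, and so are rows of $SU$ with leverage close to one. Lemma~\ref{lem:conc} turns this into a high probability statement about a regularized matrix. Lemma~\ref{lem:stab} uses that statement to control the constrained minimizer.

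\subsubsection{A random projection result for negative moments}

Let $g(t)=t^{-8}-1+8(t-1)$ for $t>0$. This function is nonnegative, and $t^{-8}\le g(t)+9$.

\begin{lemma}\label{lem:pot}
There is an event $\cG$, determined by $S$ and $U$, with $\Prob(\cG^c)\lesssim D/r$ and with the following properties. On $\cG$ we have $M\succ0$, the numbers $\rho_l=1-(SUM^{-1}U^TS^T)_{ll}$ are positive, and
\[
\Phi=\tr g(M),\qquad\Psi=\sum_{l\in[r]}(\rho_l^{-8}-1)
\]
satisfy $\Phi+\Psi\le r$. Moreover, $\E[\one_\cG(\Phi+\Psi)]\lesssim D$.
\end{lemma}

\begin{proof}
Let $\gamma\le1/2$ be a small absolute constant, chosen in Step 4, and let $\beta=1-\gamma$. The constants in Steps 1--4 do not depend on $\gamma$. We assume $r\ge\gamma^{-4}$.

\medskip\noindent\emph{Step 1: the process.}
We reveal the columns of $S$ in order. After $k$ columns, let $X=\sum_{i\le k}\sigma_iu_i^T$. Let $Y$ be the matrix obtained by stacking $X$, then $k$ zero rows, then the rows $\sqrt\beta\,u_i^T$ for $i>k$, and then $Q^{1/2}$. Thus a row that has not yet been hashed is kept separately, with a slightly reduced weight. Define
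\[
N=Y^TY,\qquad\cV=\operatorname{range}(Y),\qquad\rho_l=\operatorname{dist}(e_l,\cV)^2\quad(l\in[r]),
\]
and put $\Phi=\tr g(N)$ and $\Psi=\sum_l(\rho_l^{-8}-1)$. For $k=n$ these are the quantities in the statement. For $k=0$ we have $N=I-\gamma U^TU$, so $\Phi\lesssim D$ and $\Psi=0$.

Call a state \emph{admissible} if $N\succ0$, all $\rho_l>0$, and $\Phi+\Psi\le\gamma^2r$. In such a state,
\begin{equation}\label{eq:adm}
\sum_{l\in[r]}\rho_l^{-8}\le2r,\qquad\sum_{l\in[r]}(1-\rho_l)\le\Psi\le\gamma^2r .
\end{equation}

\noindent\emph{Step 2: one update.}
Fix an admissible state. Let $u^T$ be the next row of $U$, and let $\sigma$ be the next column of $S$, with positions $j,j'$. We pad $\sigma$ with zeros when needed. Give the index $0$ to the row $\sqrt\beta\,u^T$ of $Y$. Primes on $Y,N,\rho_l,\Phi,\Psi$ refer to the next state. Then
\[
Y'=JY,\qquad J=I+\beta^{-1/2}he_0^T,\qquad h=\sigma-\sqrt\beta\,e_0 .
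\]
Let $R$ be the orthogonal projector onto $\cV^\perp$, so that $\rho_l=R_{ll}$. For $l,m\in[r]$ define
\[
\nu_l=\frac{Re_l}{\sqrt{\rho_l}},\qquad\pi_l(m)=\ip{\nu_l}{e_m}^2=\frac{R_{lm}^2}{\rho_l},\qquad
\omega_l=\frac{R_{0l}^2}{\beta\rho_l^2},\qquad\omega=\sum_{l\in[r]}\omega_l,\qquad a=u^TN^{-1}u .
\]
Each $\nu_l$ is a unit vector, so $\sum_m\pi_l(m)\le1$. Also $a\le1/\beta\le2$, and $\omega\lesssim r^{1/4}$ by \eqref{eq:adm}. It is convenient to allow an extra index $l=*$, with $\nu_*=0$ and $\pi_*=0$.

Let $\cV_l=\cV+\operatorname{span}(\nu_l)$, with orthogonal projector $P_l$. Expanding $\norm{Jq}^2$ shows that on $\cV_l$ this quadratic form is represented by
\[
T_l=I+\gamma\,\alpha_l\alpha_l^T+\alpha_lv_l^T+v_l\alpha_l^T,\qquad\alpha_l=\beta^{-1/2}P_le_0,\quad v_l=P_l\sigma .
\]
We have $\norm{\alpha_*}^2=a$. For $l\in[r]$ we have $\ip{\alpha_l}{\nu_l}^2=\omega_l\rho_l$ and $\norm{\alpha_l}^2=a+\omega_l\rho_l\le2$. By \eqref{eq:two},
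\begin{equation}\label{eq:v}
\ip{v_l}{\nu_l}^2\le\pi_l(j)+\pi_l(j'),\qquad
\norm{v_l}^2\le(1-\rho_j)+(1-\rho_{j'})+\pi_l(j)+\pi_l(j').
\end{equation}
Let $\tau_l=\min\{1,\lambda_{\min}(T_l)\}$.

\medskip\noindent\emph{Step 3: discarding a few pairs of positions.}
We construct a set $\cB$ of pairs $(j,j')$, depending on the current state, such that
\begin{equation}\label{eq:bad}
\Prob(\cB)\lesssim(a+\omega)/r
\end{equation}
and all $\tau_l$ are positive outside $\cB$. Write $\E'[\,\cdot\,]$ for the expectation over $\sigma$ with the outcomes in $\cB$ counted as zero. We will also have, for all $l\in[r]\cup\{*\}$,
\begin{equation}\label{eq:mom}
\E'\tau_l^{-8}\lesssim1,\quad
\E'\big[\tau_l^{-8}\ip{v_l}{\nu_l}^2\big]\lesssim\frac1r,\quad
\E'\big[\tau_l^{-8}\norm{v_l}^2\big]\lesssim\gamma^2,\quad
\E'\big[\tau_*^{-8}\sigma\sigma^T\big]\preceq\frac CrI_r .
\end{equation}

If $a+\omega\le1/16$, take $\cB=\emptyset$. Then $\norm{\alpha_l}\le1/4$, so $\tau_l\ge1/2$, and \eqref{eq:mom} follows from \eqref{eq:adm} and \eqref{eq:v}.

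Suppose now that $a+\omega>1/16$. Define
\[
\cN_l=\{m\in[r]:\pi_l(m)>\rho_m^2/100\}.
\]
Note that $\cN_*=\emptyset$, and that $l\in\cN_l$ for $l\in[r]$. Put $(j,j')$ in $\cB$ if some $\cN_l$ contains both $j$ and $j'$, or if $\max\{\omega_j,\omega_{j'}\}>1/100$.

We have $|\cN_l|\le100\sum_m\pi_l(m)\rho_m^{-2}$. We apply Cauchy--Schwarz, then the weighted AM--GM inequality, and then $\sum_lR_{lm}^2\le\rho_m$. This gives
\[
\sum_{l\in[r]}|\cN_l|^2\lesssim\sum_{l,m}R_{lm}^2\rho_l^{-1}\rho_m^{-4}
\le\sum_{l,m}R_{lm}^2\big(\tfrac15\rho_l^{-5}+\tfrac45\rho_m^{-5}\big)
\le\sum_m\rho_m^{-4}\le2r .
\]
At most $100\omega$ indices $m$ have $\omega_m>1/100$. Hence $\Prob(\cB)\lesssim(1+\omega)/r$, which proves \eqref{eq:bad}. We also obtain $|\cN_l|\lesssim\sqrt r$.

We next show that, outside $\cB$ and for all signs,
\begin{equation}\label{eq:tau}
j'\notin\cN_l\ \Longrightarrow\ \tau_l\ge\rho_{j'}/36,\qquad\qquad
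j\notin\cN_l\ \Longrightarrow\ \tau_l\ge\rho_j/36 .
\end{equation}
By symmetry it suffices to prove the first implication. Since $j\in\cN_j$, we have $j'\notin\cN_j$, and so $|R_{jj'}|\le\rho_{j'}/10$. We also have $|R_{0j'}|\le\rho_{j'}/10$, $|\ip{\nu_l}{e_{j'}}|\le\rho_{j'}/10$ and $\norm h\le\sqrt2$. Let $R_l=R-\nu_l\nu_l^T$ be the projector onto $\cV_l^\perp$. Then
\[
|\ip{R_lh}{e_{j'}}|\ge\rho_{j'}\Big(\frac1{\sqrt2}-\frac1{10\sqrt2}-\frac1{10}-\frac{\sqrt2}{10}\Big)\ge\frac{\rho_{j'}}3 .
\]
As $\norm{R_le_{j'}}\le\sqrt{\rho_{j'}}$, it follows that $\norm{R_lh}\ge\sqrt{\rho_{j'}}/3$. For $q\in\cV_l$, write $Jq=q+th$ with $t=q_0/\sqrt\beta$. Then $R_lJq=tR_lh$, so $|t|\le3\norm{Jq}/\sqrt{\rho_{j'}}$. Therefore $\norm q\le\norm{Jq}+\sqrt2|t|\le6\norm{Jq}/\sqrt{\rho_{j'}}$, which proves \eqref{eq:tau}.

Outside $\cB$, at least one of $j,j'$ is not in $\cN_l$. So \eqref{eq:tau} gives the following bounds, and the same bounds with $j$ and $j'$ exchanged:
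\begin{align*}
\tau_l^{-8}&\lesssim\rho_j^{-8}+\rho_{j'}^{-8},&
\pi_l(j)\,\tau_l^{-8}&\lesssim\pi_l(j)\rho_{j'}^{-8}+\pi_l(j')\rho_j^{-8},\\
\tau_*^{-8}&\lesssim\rho_{j'}^{-8},&
(1-\rho_j)\,\tau_l^{-8}&\lesssim(1-\rho_j)\rho_{j'}^{-8}+\one_{\{j'\in\cN_l\}}\rho_j^{-8}.
\end{align*}
Only the bound on $\pi_l(j)\tau_l^{-8}$ needs a comment, and only when $j'\in\cN_l$ and $\rho_j<\rho_{j'}$. In that case $j\notin\cN_l$, so $\tau_l^{-8}\lesssim\rho_j^{-8}$ and $\pi_l(j)\le\rho_j^2/100<\rho_{j'}^2/100<\pi_l(j')$.

Every term on the right hand sides is a function of $j$ times a function of $j'$, and $j,j'$ are independent. Taking expectations and using \eqref{eq:two}, \eqref{eq:adm}, \eqref{eq:v} and $|\cN_l|/r\lesssim r^{-1/2}\le\gamma^2$ proves \eqref{eq:mom}.

\medskip\noindent\emph{Step 4: the drift.}
For $0<\tau\le1$ and $t\ge\tau$ we have $g(t)\lesssim\tau^{-8}(t-1)^2$. This follows from Taylor's theorem if $t\ge1/2$, and from $g(t)\le t^{-8}$ otherwise. Hence, outside $\cB$,
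\[
T_l^{-8}-I\preceq-8(T_l-I)+C\tau_l^{-8}\Big(\big(\gamma^2\norm{\alpha_l}^2+\norm{v_l}^2\big)\alpha_l\alpha_l^T+\norm{\alpha_l}^2v_lv_l^T\Big).
\]
The set $\cB$ does not involve the signs, so $\E'v_l=0$. Also $\Prob(\cB)\lesssim r^{-3/4}\le\gamma^3$. By \eqref{eq:mom}, for small enough $\gamma$,
\begin{equation}\label{eq:drift}
\E'[T_l^{-8}-I]\preceq-2\gamma\,\alpha_l\alpha_l^T+C\norm{\alpha_l}^2\,\E'\big[\tau_l^{-8}v_lv_l^T\big].
\end{equation}

Consider first $l\in[r]$. We have $Je_l=e_l$ and $e_l+\cV=\{q\in\cV_l:\ip q{\nu_l}=\sqrt{\rho_l}\}$. Thus
\[
\rho_l'=\min_{q\in e_l+\cV}\norm{Jq}^2=\frac{\rho_l}{\nu_l^TT_l^{-1}\nu_l}>0 .
\]
Jensen's inequality gives $(\rho'_l)^{-8}\le\rho_l^{-8}\,\nu_l^TT_l^{-8}\nu_l$. By \eqref{eq:drift} and \eqref{eq:mom}, and since $1/r\le\gamma^4$,
\[
\E'\big[(\rho_l')^{-8}-\rho_l^{-8}\big]\le\rho_l^{-8}\Big(-2\gamma\omega_l\rho_l+\frac Cr(a+\omega_l\rho_l)\Big)\le-\gamma\omega_l+\frac{Ca}r\rho_l^{-8}
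\]
for small $\gamma$. Summing over $l$ yields
\begin{equation}\label{eq:dPsi}
\E'[\Psi'-\Psi]\le-\gamma\omega+Ca .
\end{equation}

Now take $l=*$, and identify $\cV$ with $\R^d$ through the isometry $YN^{-1/2}$. Then $T_*=N^{-1/2}N'N^{-1/2}$, $\alpha_*=N^{-1/2}u$ and $v_*=N^{-1/2}X^T\sigma$. In particular $N'\succ0$ outside $\cB$, and \eqref{eq:LT} gives $\tr(N')^{-8}\le\tr(N^{-8}T_*^{-8})$. With $\Pi=N^{-1/2}X^TXN^{-1/2}$, equations \eqref{eq:drift} and \eqref{eq:mom} give
\[
\E'\big[\tr(N')^{-8}-\tr N^{-8}\big]\le-2\gamma\,u^TN^{-9}u+\frac{Ca}r\tr(N^{-8}\Pi).
\]
Here $0\preceq\Pi\preceq I$ and $\tr\Pi=\sum_l(1-\rho_l)\le\Psi$. So $\tr(N^{-8}\Pi)\le\Phi+9\Psi\le9\gamma^2r$. Furthermore, $u^TN^{-9}u\ge a-\norm u^2$ and $\E'[\tr N'-\tr N]\le\gamma\norm u^2$. For small $\gamma$ we conclude that
\begin{equation}\label{eq:dPhi}
\E'[\Phi'-\Phi]\le-\gamma a+10\gamma\norm u^2 .
\end{equation}
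We now fix $\gamma$.

\medskip\noindent\emph{Step 5: stopping.}
The initial state is admissible because $r/D$ is large. We halt the process if the pair drawn lies in $\cB$, in which case we keep the old state. We also halt if the new state has $\Phi+\Psi>\gamma^2r$, in which case we keep the new state. Summing \eqref{eq:dPhi} and \eqref{eq:dPsi} over all attempted steps gives
\[
\E\,\Phi_{\rm end}+\gamma\,\E\sum a\lesssim D,\qquad
\E\,\Psi_{\rm end}+\gamma\,\E\sum\omega\le C\,\E\sum a .
\]
All four terms on the left are nonnegative, so each is $O(D)$. By \eqref{eq:bad}, the first kind of halt has probability $O(D/r)$. By Markov's inequality, so does the second. Let $\cG$ be the event that neither occurs.
\end{proof}

\subsubsection{A concentration result}

Set $\lambda=(2r)^{-1/8}$. On $\cG$ we have $\lambda_{\min}(M)^{-8}\le\Phi+9\le2r$, and therefore
\begin{equation}\label{eq:lmin}
M\succeq\lambda I\quad\text{on }\cG .
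\end{equation}
The stability argument needs independent columns, so we cannot condition on $\cG$. We pass instead to regularized quantities, which are always defined. For any $X\in\R^{r\times d}$ let
\begin{gather*}
G(X)=(X^TX+Q+\lambda I)^{-1},\qquad R(X)=I-XG(X)X^T,\\
W(X)=\tr\big(UG(X)U^T\big)+\sum_{j\in[r]}\Big(\max\{R(X)_{jj},\lambda\}^{-2}-1\Big).
\end{gather*}
We write $W$ for $W(SU)$.

\begin{lemma}\label{lem:conc}
For all $X,X'$ we have $|W(X)-W(X')|\le3\lambda^{-7/2}\norm{X-X'}_*$. Moreover,
\[
\E W\lesssim D,\qquad\Var W\lesssim Dr^{7/8},\qquad\Prob\big(W>C\sqrt{Dr}\big)\le e^{-cr^{1/8}} .
\]
\end{lemma}

\begin{proof}
Put $B=Q+\lambda I$ and $Z=XB^{-1/2}$. Then
\begin{equation}\label{eq:wood}
R(X)=(I+ZZ^T)^{-1},\qquad G(X)=B^{-1/2}(I+Z^TZ)^{-1}B^{-1/2}.
\end{equation}
The derivative of $R=(I+ZZ^T)^{-1}$ in a direction $E$ is $-R(EZ^T+ZE^T)R$. Since $\norm R\le1$ and $\norm{RZ}\le1/2$, this map of $Z$ is $1$-Lipschitz in the trace norm. The same holds for $(I+Z^TZ)^{-1}$. Thus $R(X)$ and $G(X)$ have Lipschitz constants $\lambda^{-1/2}$ and $\lambda^{-3/2}$ in that norm. The function $\max\{t,\lambda\}^{-2}$ has Lipschitz constant $2\lambda^{-3}$, and the first claim follows.

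Replacing $\sigma_i$ changes $SU$ by at most $2\norm{u_i}$ in the trace norm. So \eqref{eq:BD} applies with $\sum_ib_i^2\le36\lambda^{-7}D\lesssim Dr^{7/8}$, which bounds the variance.

On $\cG$ we have $R(SU)_{jj}\ge\rho_j$ and $G(SU)\preceq M^{-1}\preceq g(M)+10I$. Hence $W\le\Phi+\Psi+10D$ on $\cG$. By Lemma~\ref{lem:pot} and Cauchy--Schwarz,
\[
\Prob(\cG)\,\E W=\E[\one_\cG W]+\E[\one_{\cG^c}(W-\E W)]\lesssim D+\sqrt{(D/r)\cdot Dr^{7/8}}\lesssim D .
\]
As $\Prob(\cG)\ge1/2$, this bounds the mean. The tail bound is \eqref{eq:BD} with $t=\sqrt{Dr}$.
\end{proof}

\subsubsection{A stability result for convex problems}

\begin{lemma}\label{lem:stab}
The minimizer $\hat x$ of $f(x)=F_S(x)+\lambda\norm x^2$ satisfies $\E\norm{\hat x}^2\lesssim(D/r)\norm z^2$.
\end{lemma}

\begin{proof}
All random variables below take finitely many values, so all expectations are finite.

\medskip\noindent\emph{Step 1: leaving one column out.}
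Let $S_i$ be $S$ with its $i$-th column set to zero, and let $X_i=S_iU$. Define
\[
\chi_i(x)=y_i(x)\,\ip{\sigma_i}{S_iy(x)},\qquad\text{so that}\qquad\sum_i\chi_i(x)=F_S(x)-F(x).
\]
The function
\[
f_i(x)=f(x)-2\chi_i(x)=\norm{S_iy(x)}^2+y_i(x)^2+x^T(Q+\lambda I)x+\psi(x)
\]
is the objective in which the $i$-th row is kept separately. It does not depend on $\sigma_i$, and neither does its minimizer $x^i$. Apart from $\psi$, the quadratic parts of $f_i$ and $f$ have matrices
\[
N_i=X_i^TX_i+u_iu_i^T+Q+\lambda I,\qquad N=M+\lambda I=N_i+u_iv_i^T+v_iu_i^T,\qquad v_i=X_i^T\sigma_i .
\]
Put
\[
t_i=y_i(x^i),\quad w_i=S_iy(x^i),\quad\eta_i=\ip{\sigma_i}{w_i},\quad a_i=u_i^TN_i^{-1}u_i,\quad s_i=\sigma_i^TR(X_i)\sigma_i .
\]
Then $a_i\le1$ and $v_i^TN_i^{-1}v_i\le1-s_i\le1$. Since $N\preceq2N_i$, we also have
\begin{equation}\label{eq:suma}
\sum_ia_i\le2\tr(UN^{-1}U^T)\le2W .
\end{equation}

We need a comparison in the other direction. For every $x$,
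\[
x^TNx=\norm{X_ix+(u_i^Tx)\sigma_i}^2+x^T(Q+\lambda I)x .
\]
The minimum of $\norm{X_ix'+\sigma_i}^2+x'^T(Q+\lambda I)x'$ over $x'$ equals $s_i$. Together with $\norm{u_i}\le1$, this gives $x^TNx\ge\max\{s_i,\lambda\}(u_i^Tx)^2$. The triangle inequality gives $x^TN_ix\le2x^TNx+3(u_i^Tx)^2$. Hence
\[
N\succeq\tau_iN_i,\qquad\text{where now}\quad\tau_i=\tfrac15\max\{s_i,\lambda\}.
\]
Define
\[
q_i=\frac{a_i\eta_i^2+(1-s_i)t_i^2}{\tau_i^2},\qquad q=\sum_i\E q_i .
\]

\noindent\emph{Step 2: the error is $O(q)$.}
Fix $i$, and let $\Delta=\hat x-x^i$ and $h=\eta_iu_i+t_iv_i$. Then
\[
\chi_i(\hat x)=t_i\eta_i+h^T\Delta+(u_i^T\Delta)(v_i^T\Delta),\qquad\norm h_{N_i^{-1}}^2\le2\tau_i^2q_i .
\]
Because $\psi$ is convex, $f_i(\hat x)\ge f_i(x^i)+\Delta^TN_i\Delta$. Combining this with $f(\hat x)\le f(x^i)$ gives $\Delta^TN\Delta\le-2h^T\Delta$. Therefore $\tau_i\norm\Delta_{N_i}\le2\norm h_{N_i^{-1}}$, and
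\begin{equation}\label{eq:move}
\norm{\hat x-x^i}_{N_i}^2\le8q_i,\qquad|\chi_i(\hat x)-t_i\eta_i|\le12q_i .
\end{equation}
The column $\sigma_i$ has mean zero and is independent of $(t_i,w_i)$, so $\E[t_i\eta_i]=0$. Also $F_S(\hat x)\le f(0)=F_S(0)$ and $\E F_S(0)=F(0)$. By \eqref{eq:opt},
\begin{equation}\label{eq:gen}
\E\norm{\hat x}^2\le\E F(\hat x)-F(0)\le-\sum_i\E\chi_i(\hat x)\le12q .
\end{equation}

\noindent\emph{Step 3: averaging over one column.}
Condition on $S_i$ and write $R=R(X_i)$, so that $0\preceq R\preceq I$. Let $j$ be either position of $\sigma_i$, and let $j'$ be the other. For all signs, $s_i\ge R_{j'j'}/2-|R_{jj'}|$. Given $j$, at most $16\lambda^{-2}$ indices $j'$ have $|R_{jj'}|>\lambda/4$, and for these we use $\tau_i\ge\lambda/5$. For the others, $\max\{R_{j'j'},\lambda\}\le15\tau_i$. Consequently,
\[
\E\big[\tau_i^{-2}\,\big|\,S_i,j\big]\lesssim\frac{\lambda^{-4}+r+W(X_i)}r\lesssim1+\frac{W(X_i)}r .
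\]
By \eqref{eq:two}, $\E[\tau_i^{-2}\sigma_i\sigma_i^T\mid S_i]\preceq(C/r)(1+W(X_i)/r)I$. Both $\eta_i^2$ and $1-s_i=\sigma_i^T(I-R)\sigma_i$ are positive semidefinite quadratic forms in $\sigma_i$. So
\begin{equation}\label{eq:cond}
\E[q_i\mid S_i]\lesssim\frac1r\Big(1+\frac{W(X_i)}r\Big)\Big(a_i\norm{w_i}^2+t_i^2\,\tr\big(I-R(X_i)\big)\Big).
\end{equation}

\noindent\emph{Step 4: returning to the full problem.}
We bound each factor in \eqref{eq:cond} for every outcome. Lemma~\ref{lem:conc} gives $1+W(X_i)/r\lesssim1+W/r$. By \eqref{eq:wood}, the matrix $R(X_i)-R(SU)$ has rank at most two, and its norm is at most one. Since $1-t\le\max\{t,\lambda\}^{-2}-1$ on $[0,1]$, we get $\tr(I-R(X_i))\le W+2$.

Let $V=\norm{Sz}^2+\norm z^2$. From $f(\hat x)\le f(0)$ and \eqref{eq:opt},
\begin{equation}\label{eq:apriori}
\norm{Sy(\hat x)}^2+\lambda\norm{\hat x}^2\le\norm{Sz}^2+2\norm z\norm{\hat x}.
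\end{equation}
By \eqref{eq:move}, we have $\norm{w_i}\le\norm{Sy(\hat x)}+|y_i(\hat x)|+\sqrt{8q_i}$ and $|t_i|\le|y_i(\hat x)|+\sqrt{8q_i}$. As $\norm{y(\hat x)}\le\norm z+\norm{\hat x}$, it follows that
\[
\norm{w_i}^2\lesssim V+\norm{\hat x}^2+q_i,\qquad\sum_it_i^2\lesssim V+\norm{\hat x}^2+\sum_iq_i .
\]
We take expectations in \eqref{eq:cond}, sum over $i$, and use \eqref{eq:suma}. The result is
\begin{equation}\label{eq:self}
q\lesssim\E\Big[\kappa\Big(V+\norm{\hat x}^2+\sum_iq_i\Big)\Big],\qquad\kappa=\Big(1+\frac Wr\Big)\frac{1+W}r .
\end{equation}

\noindent\emph{Step 5: solving for $q$.}
Let $\mathcal H$ be the event $W\le C\sqrt{Dr}$ of Lemma~\ref{lem:conc}. On $\mathcal H$ we have $\kappa\lesssim(1+W)/r\lesssim\sqrt{D/r}$. By Lemma~\ref{lem:conc} and \eqref{eq:var},
\[
\E[(1+W)V]\le(1+\E W)\,\E V+\sqrt{\Var W\cdot\Var V}\lesssim D\norm z^2 .
\]
With \eqref{eq:gen}, the contribution of $\mathcal H$ to \eqref{eq:self} is $O\big((D/r)\norm z^2+\sqrt{D/r}\;q\big)$.

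Outside $\mathcal H$, crude bounds suffice. We always have $W\le D/\lambda+r/\lambda^2$, so $\kappa\lesssim r$. Inequality \eqref{eq:apriori} gives $\norm{\hat x}^2\lesssim\lambda^{-2}V$. In the same way, $f_i(x^i)\le f_i(0)$ gives $\norm{w_i}^2+\norm{x^i}^2\lesssim\lambda^{-2}V$. Using $a_i\le\norm{u_i}^2/\lambda$ and $t_i^2\le2z_i^2+2\norm{u_i}^2\norm{x^i}^2$, we find $\sum_iq_i\lesssim\lambda^{-5}DV\lesssim r^2V$. Since $\E V^2\lesssim\norm z^4$, the contribution of $\mathcal H^c$ is at most
\[
Cr^3\sqrt{\Prob(\mathcal H^c)}\,\norm z^2\lesssim\norm z^2/r .
\]
Thus $q\le C(D/r)\norm z^2+C\sqrt{D/r}\;q$. As $r/D$ is large, $q\lesssim(D/r)\norm z^2$, and \eqref{eq:gen} completes the proof.
\end{proof}

\subsubsection{Completing the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Take $\cG$ from Lemma~\ref{lem:pot}. It does not depend on $b$ or $\psi$. On $\cG$, \eqref{eq:lmin} makes $F_S$ strongly convex, so it has a unique minimizer $\tilde x$, and
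\[
F_S(\hat x)\ge F_S(\tilde x)+\lambda\norm{\tilde x-\hat x}^2,\qquad
f(\tilde x)\ge f(\hat x)+2\lambda\norm{\tilde x-\hat x}^2 .
\]
Adding these inequalities gives $\norm{\tilde x}^2-\norm{\hat x}^2\ge3(\norm{\tilde x}-\norm{\hat x})^2$. Hence $\norm{\tilde x}\le2\norm{\hat x}$.

Let $\zeta=U^T(S^TS-I)z$. Applying \eqref{eq:var} to $z$ and each column of $U$ gives $\E\norm\zeta^2\le2D\norm z^2/r$. Expanding the squares and using $F_S(\tilde x)\le F_S(0)$, we obtain on $\cG$
\begin{align*}
F(\tilde x)-F(0)&=F_S(\tilde x)-F_S(0)+\tilde x^T(I-M)\tilde x-2\ip\zeta{\tilde x}\\
&\le2\norm{\tilde x}^2+\norm\zeta^2\le8\norm{\hat x}^2+\norm\zeta^2 .
\end{align*}
By Lemma~\ref{lem:stab}, the last expression has expectation $O(D/r)\norm z^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $A\ne0$. Let the columns of $U$ be an orthonormal basis of the range of $A$. The cone $\{U^TAx:x\ge0\}$ is finitely generated, so it is closed and convex. Apply Theorem~\ref{thm:convex} to $U$, with $\Gamma=0$ and with $\psi$ equal to $0$ on this cone and $+\infty$ elsewhere. Then $D=\operatorname{rank}(A)\le d$. On $\cG$, every solution of the small NNLS problem satisfies $U^TA\tilde x_{opt}=\tilde x$. By Markov's inequality, \eqref{eq:goal} fails with probability at most $c_1d/r+c_1d/(\epsilon r)$. This remains true when the optimal residual is zero, since the error then vanishes on $\cG$. So $c_0=2c_1$ suffices. The running time is verified in Section~\ref{sec:time}.
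\end{proof}

\subsection{Can the number of rows or of nonzeros be reduced?}

The answer is no. The arguments are the usual ones for unconstrained problems, and we include them for completeness. See \cite{EW26} for sharp bounds on the expected error, and \cite{NN13b} for the collision argument.

\begin{proposition}\label{prop:lower}
Let $C\le d\le r\le n/C$ for a large absolute constant $C$. Let $S$ be any random $r\times n$ matrix. Suppose that for each NNLS instance, with probability at least $1/2$, every solution of the projected problem satisfies \eqref{eq:goal}. Then $r\ge cd/\epsilon$. If $S$ has at most one nonzero per column, then also $r\ge cd^2$.
\end{proposition}

\begin{proof}
Let $k=\lfloor d/2\rfloor$, and let $B\in\R^{n\times k}$ have full column rank. With $A=[B\ \ {-B}]$, padded by a zero column if necessary, NNLS is unconstrained regression on $B$. If $SB$ has a nontrivial kernel, some solution violates \eqref{eq:goal}. By averaging, it suffices to give a random instance on which each fixed $S$ fails with probability above $1/2$.

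For the first claim, let $B$ and $b$ have independent standard Gaussian entries. Let $P$ project onto the row space of $S$. By the standard bounds on Gaussian singular values \cite{DS01}, with probability at least $0.9$,
\[
\sigma_{\min}(B)^2\ge n/4,\qquad\norm{PB}^2\le9r,\qquad\norm b^2\le2n,\qquad\norm{BB^+b}^2\le2k .
\]
If $SB$ has full column rank, the projected solution is $Lb$, where $L=(SB)^+S$. Since $LPB=I$, the bound on $\norm{PB}$ implies $LL^T\succeq I/(9r)$. Given such a $B$, we have $\norm{Lb}^2\ge k/(18r)$ with probability at least $0.9$. When all these bounds hold, the excess error $\norm{BLb-BB^+b}^2$ is at least $cnk/r$, while the optimum is at most $2n$. This forces $\epsilon\ge ck/(2r)$.

For the second claim, let $b=0$ and let $B$ consist of $k$ distinct random columns of $I_n$. Group the columns of $S$ into $r$ classes by the position of their nonzero entry, placing zero columns arbitrarily. If two selected columns fall in one class, $SB$ has a kernel. By Maclaurin's inequality, this is avoided with probability at most
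\[
\prod_{i<k}\frac{1-i/r}{1-i/n}\le e^{-k(k-1)/(4r)},
\]
which is below $1/2$ when $r<cd^2$.
\end{proof}

\subsection{Running time analysis}\label{sec:time}

We count arithmetic operations and random draws at unit cost. Drawing $S$ takes $O(n)$ time. Each nonzero entry of $A$ contributes to two entries of $SA$. So $\nnz(SA)\le2\nnz(A)$, and $SA$ and $Sb$ can be formed in sparse format in $O(\nnz(A)+n)$ time. This completes Theorem~\ref{thm:main}. For a solver based on matrix-vector products, a product with $SA$ costs $O(\min\{\nnz(A),rd\}+r)$.

A residual can be evaluated in $O(\nnz(A)+n)$ time. The best of $\lceil\log_2(1/\delta)\rceil$ independent runs with $r=O(d/\epsilon)$ therefore fails with probability at most $\delta$.

The event $\cG$ does not depend on $b$. Hence the bound of Theorem~\ref{thm:convex} can be summed over the columns of a matrix $B$. One projection with $r\ge c_0d/(\epsilon\delta)$ rows thus solves $\min_{X\ge0}\norm{AX-B}_F^2$ within a factor $1+\epsilon$, with probability at least $1-\delta$, for any number of columns.

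For small $\epsilon$ it is better to iterate as in \cite{PW16}. Given $x_t\ge0$, draw a fresh $S$ and solve
\begin{equation}\label{eq:ihs}
\min_{x\ge0}\ \norm{SA(x-x_t)}^2+2\ip{A^T(Ax_t-b)}{x-x_t}.
\end{equation}
Let $x_{t+1}$ be the solution found, if there is one and it lowers $\norm{Ax-b}$. Otherwise let $x_{t+1}=x_t$.

\begin{corollary}
Let $\mathcal E_t=\norm{Ax_t-b}^2-\norm{Ax_{opt}-b}^2$. For every $x_0\ge0$ we have $\E\,\mathcal E_t\le(2c_1d/r)^t\,\mathcal E_0$.
\end{corollary}

\begin{proof}
Condition on $x_t$. Apply Theorem~\ref{thm:convex} as in the proof of Theorem~\ref{thm:main}, with target vector $Ax_t$ and with the affine term of \eqref{eq:ihs} added to $\psi$. Then $F$ equals $\norm{Ax-b}^2$ up to an additive constant. By convexity, $\norm{Ax_{opt}-Ax_t}^2\le\mathcal E_t$. So the event $\cG$ contributes at most $(c_1d/r)\mathcal E_t$ to the expectation of $\mathcal E_{t+1}$. Its complement contributes at most as much, because $\mathcal E_{t+1}\le\mathcal E_t$.
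\end{proof}

Take $r=Cd$, and obtain $x_0$ from Theorem~\ref{thm:main} with accuracy parameter $1$ and $\delta=1/20$. Then \eqref{eq:goal} holds with probability at least $0.9$ after $O(\log(2/\epsilon))$ rounds. Each round costs $O(\nnz(A)+n)$ time, plus one nonnegative quadratic program given by an $O(d)\times d$ matrix with at most $2\nnz(A)$ nonzeros.

\section{The role of the constraints}\label{sec:constraints}

\subsection{Unconstrained vs nonnegative problems}

The next example shows that accuracy for all unconstrained problems does not imply accuracy for NNLS. Dimension reduction plays no part in it, so we use a square matrix.

\begin{proposition}\label{prop:sep}
Fix $\epsilon\in(0,1]$. Let $d=2k^2$ and $n=d+1$, where $k\to\infty$. There is a random invertible $n\times n$ matrix $S$ with the following properties.
\begin{enumerate}
\item For each unconstrained least-squares problem with $n$ rows, the projected solution has relative error at most $\epsilon$ with probability $1-o(1)$, uniformly over the problems.
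\item For one fixed $n\times d$ NNLS problem, the projected solution always has relative error at least $c\epsilon d^{1/8}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $z,e_1,\dots,e_{k^2},f_1,\dots,f_{k^2}$ be an orthonormal basis of $\R^n$. Draw a uniform $k$-subset $\mathcal I$ of $[k^2]$ and independent uniform signs $\theta_i$. Set
\[
v=\frac1{\sqrt k}\sum_{i\in\mathcal I}e_i,\qquad w=\frac1{\sqrt k}\sum_{i\in\mathcal I}\theta_if_i,\qquad\mu=k^{-1/8},\qquad\eta=\frac{\sqrt\epsilon}6 .
\]
Let $K_0=I-(1-\mu^2)vv^T$, $K=K_0+\eta(zw^T+wz^T)\succ0$, and $S=K^{1/2}$.

For the first property, let $P$ project onto the range of the input matrix, and let $y$ be the optimal residual. The residual of the projected solution is $y+\Delta$, where $P\Delta=\Delta$ and $PK(y+\Delta)=0$. The excess error is $\norm\Delta^2$. On the range of $P$, the inverse of $PK_0P$ has norm at most $\mu^{-2}$ and has the form $P+tPvv^TP$ with $0\le t\le\mu^{-2}$. Since $Py=0$,
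\[
\norm\Delta\le\mu^{-2}|v^Ty|+\eta\Big(1+\mu^{-2}|v^TPz|+\mu^{-2}|v^TPw|\Big)\big(\norm y+\norm\Delta\big).
\]
For a fixed vector $x$ we have $\E(v^Tx)^2\le2\norm x^2/k$. Averaging over the signs gives $\E(v^TPw)^2\le1/k$. As $\mu^{-2}=k^{1/4}$, with probability $1-o(1)$ we have $\norm\Delta\le\eta\norm y+2\eta(\norm y+\norm\Delta)$. This implies $\norm\Delta^2\le\epsilon\norm y^2$.

For the second property, let $A$ have the columns $e_i\pm\mu f_i$, and let $b=-z$. The optimal value is $1$. The vector $\Delta=\frac\eta{2\mu}(v-\mu w)$ is a nonnegative combination of the columns, and
\[
K(z+\Delta)=(1-\eta^2/2)\,z+\frac\eta2(\mu v+w).
\]
This vector is orthogonal to $\Delta$ and has a nonnegative inner product with every column of $A$. These are the optimality conditions of the projected problem, so $A\tilde x_{opt}=\Delta$. The excess error is $\norm\Delta^2\ge\eta^2/(4\mu^2)=\epsilon k^{1/4}/144$.
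\end{proof}

\subsection{Convex vs nonconvex constraints}

The analysis in \cite{BD09} applies to arbitrary constraint sets. For our matrix $S$, convexity cannot be dropped. Fix $L>1$, let $A$ consist of the first $d$ columns of $I_n$, let $b=0$, and restrict $x$ to $\{e_1\}\cup\{x:\norm x=L\}$. The point $e_1$ has value $1$ both before and after the projection.

View the columns of $SA$ as $d$ random edges of a bipartite graph on $r$ vertices. If $d\le r\le Cd$, then with probability tending to one as $d\to\infty$ this graph contains a path with any fixed number $\ell>L^2$ of edges. This is the standard threshold for small trees in random graphs. Give the edges of the path the values $\pm L/\sqrt\ell$, with signs that cancel at the interior vertices. The resulting $x$ is feasible, and $\norm{SAx}^2=L^2/\ell<1$. So the projected solution lies on the sphere, and its approximation factor is $L^2$, which can be arbitrarily large.

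\section{Conclusions}

Two nonzeros per column and $O(d/\epsilon)$ rows suffice to approximate NNLS, and least squares with any convex constraint or penalty. Both parameters are optimal for projections chosen independently of the input, the second up to a constant factor. The constants in our proofs are large, and we have made no attempt to optimize them or to evaluate the algorithm experimentally. It remains open to determine the best constant in Theorem~\ref{thm:convex}, and to decide whether the full independence of the columns of $S$ can be replaced by hash functions with short descriptions.

\end{document}
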